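\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{proof}
\usepackage{url}

\newcommand\lra{\longrightarrow}
\newcommand\Next{\mathsf{Next}}
\newcommand\M{\mathcal{M}}
\newcommand\CTL{\textsf{CTL}}
\newcommand\CTLP{CTL$_P$}
\newcommand\SCTL{\textsf{SCTL}}
\newcommand\step{\mathrel{\triangleright}}
\newcommand\rn[2]{\mathbf{#1}\mbox{-}\mathsf{#2}}

\begin{document}

\title{\SCTL: Soundness and Completeness\\ from a Single Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{\SCTL: Soundness and Completeness from a Single Construction}
\institute{}
\maketitle

\begin{abstract}
A model checker can justify its answer by a formal proof, provided that
provability agrees with truth in the model. Jiang, Liu, Dowek and Ji
established this agreement for their calculus \SCTL{}: over a finite
Kripke model in which every state has a successor, a closed formula of
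computation tree logic with polyadic predicates is provable exactly when
it is valid. This paper gives a simpler, self-contained proof of that
theorem. Soundness and completeness are obtained together, from one
induction on the formula and one construction on trees, which is the same
for both directions and for both co-inductive modalities. The proof uses
no fixed-point theory, no semantics for contexts, and no form of K\"onig's
lemma.
\end{abstract}

\section{Introduction}

Model checking decides whether a temporal property holds in a model, and
proof checking allows such a verdict to be confirmed independently. The two
meet in proof systems that take the model as a parameter
\cite{SW91,Winskel91,Namjoshi01}. One such system is the sequent calculus
\SCTL{} of Jiang, Liu, Dowek and Ji \cite{JLDJ16}, which continues
\cite{DJ13}. Its logic \CTLP{} adds relations between states to \CTL{}
\cite{EC82}. The main theorem of \cite{JLDJ16} states that, over a finite
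Kripke model, the provable closed formulae are exactly the valid ones.

The difficulty lies in the co-inductive modalities $EG$ and $AR$. Their
validity is witnessed by paths and trees that may be infinite. Their proofs
are finite, and may close a branch by a \emph{merge} rule when a state
comes back. The original proof converts finite objects into infinite ones
and back, separately for paths and for trees. For related calculi, one
gives the visited states a fixed-point semantics and appeals to a reduction
lemma \cite{Winskel91,SG23}, or one goes through a theory of regular proof
trees \cite{Dagnino21}.

The contribution of this paper is a proof in which the two directions are
one argument. A semantic witness and a proof have a common property: every
state that occurs in them is justified somewhere in them. We keep one
justification per state and forget the rest. Following these justifications
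for as long as possible yields a semantic witness, and following them until
a state repeats yields a proof. So from either object we get both. The
ingredients, namely one choice per state and stopping at the first
repetition, are classical \cite{EM79,AR17}. What we add is the observation
that a single use of them proves the whole theorem.

Sections~\ref{sec:ctlp} and~\ref{sec:sctl} recall the logic, the calculus
and the theorem. Section~\ref{sec:proof} contains the entire proof.
Section~\ref{sec:related} compares it with earlier arguments and says what
it owes to them.

\section{\CTLP}\label{sec:ctlp}

The notions in this section and the next are those of \cite{JLDJ16}.

\begin{definition}[Kripke model]
A Kripke model $\M$ consists of a finite non-empty set $S$ of states, a
family of relations on $S$ of arbitrary arities, and a transition relation
$\lra$ on $S$ such that $\Next(s)=\{s'\mid s\lra s'\}$ is non-empty for
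every state $s$.
\end{definition}

A \emph{path} is a sequence of states, finite or not, whose consecutive
elements are related by $\lra$. A \emph{tree} is rooted, possibly infinite,
and labeled by states, with distinct labels on siblings. It is a
\emph{path-tree} if the children of each internal node with label $s$ have
$\Next(s)$ as their set of labels.

States serve as constants and relations as predicate symbols. With
$t,t_1,\dots,t_n$ ranging over variables and constants, the formulae are
\[
\begin{array}{rcl}
\phi &::=& \top \mid \bot \mid P(t_1,\dots,t_n) \mid \neg P(t_1,\dots,t_n)
 \mid \phi_1\wedge\phi_2 \mid \phi_1\vee\phi_2\\[2pt]
&\mid& AX_x(\phi_1)(t) \mid EX_x(\phi_1)(t) \mid AF_x(\phi_1)(t)
 \mid EG_x(\phi_1)(t)\\[2pt]
&\mid& EU_{x,y}(\phi_1,\phi_2)(t) \mid AR_{x,y}(\phi_1,\phi_2)(t).
\end{array}
\]
A modality binds $x$ in $\phi_1$ and $y$ in $\phi_2$, and $(t/x)\phi$
denotes substitution. The remaining modalities of \CTL{} are abbreviations.

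\begin{definition}[Validity]
For a closed formula $\phi$, the relation $\M\models\phi$, written
$\models\phi$ for short, is given by the clauses of
Figure~\ref{fig:validity}.
\end{definition}

\begin{figure}[ht]
\centering\small
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|p{8.2cm}|}
\hline
Formula & Condition for validity\\ \hline
$\top$;\ \ $\bot$ & always; never\\ \hline
$P(s_1,\dots,s_n)$ & $\langle s_1,\dots,s_n\rangle\in P$\\ \hline
$\neg P(s_1,\dots,s_n)$ & $\langle s_1,\dots,s_n\rangle\notin P$\\ \hline
$\phi_1\wedge\phi_2$ & $\models\phi_1$ and $\models\phi_2$\\ \hline
$\phi_1\vee\phi_2$ & $\models\phi_1$ or $\models\phi_2$\\ \hline
$AX_x(\phi_1)(s)$ & $\models(t/x)\phi_1$ for all $t\in\Next(s)$\\ \hline
$EX_x(\phi_1)(s)$ & $\models(t/x)\phi_1$ for some $t\in\Next(s)$\\ \hline
$AF_x(\phi_1)(s)$ & some finite path-tree with root $s$ has
  $\models(t/x)\phi_1$ at every leaf $t$\\ \hline
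$EU_{x,y}(\phi_1,\phi_2)(s)$ & some path $s=s_0,\dots,s_n$, with $n\ge0$,
  has $\models(s_n/y)\phi_2$, and $\models(s_i/x)\phi_1$ for all
  $i<n$\\ \hline
$EG_x(\phi_1)(s)$ & some infinite path $s=s_0,s_1,\dots$ has
  $\models(s_i/x)\phi_1$ for all $i$\\ \hline
$AR_{x,y}(\phi_1,\phi_2)(s)$ & some path-tree with root $s$, finite or not,
  has $\models(t/y)\phi_2$ at every node $t$ and $\models(t/x)\phi_1$ at
  every leaf $t$\\ \hline
\end{tabular}
\caption{The semantics of \CTLP.}\label{fig:validity}
\end{figure}

\begin{remark}
Figure~1 of \cite{JLDJ16} omits the clause for $EU$ and prints $\vdash$ for
$\models$ in the clause for $AF$. We state both clauses as they are used in
Appendix~C of that paper.
\end{remark}

\section{\SCTL}\label{sec:sctl}

A sequent $\Gamma\vdash\phi$ consists of a closed formula $\phi$ and a
finite set $\Gamma$ of closed formulae, its \emph{context}. A proof in
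$\SCTL(\M)$ is a finite derivation built with the rules of
Figure~\ref{fig:rules}. Where no context is shown, the context is empty.

\begin{figure}[ht]
\centering\scriptsize
\framebox{\parbox{.97\textwidth}{
\[
\infer[\mathsf{atom}\mbox{-}\mathsf{R},\ \bar s\in P]{\vdash P(\bar s)}{}
\qquad
\infer[\neg\mbox{-}\mathsf{R},\ \bar s\notin P]{\vdash\neg P(\bar s)}{}
\qquad
\infer[\top\mbox{-}\mathsf{R}]{\vdash\top}{}
\]
\[
\infer[{\wedge}\mbox{-}\mathsf{R}]{\vdash\phi_1\wedge\phi_2}
  {\vdash\phi_1 & \vdash\phi_2}
\qquad
\infer[{\vee}\mbox{-}\mathsf{R_1}]{\vdash\phi_1\vee\phi_2}{\vdash\phi_1}
\qquad
\infer[{\vee}\mbox{-}\mathsf{R_2}]{\vdash\phi_1\vee\phi_2}{\vdash\phi_2}
\]
\[
\infer[\rn{EX}{R}]{\vdash EX_x(\phi_1)(s)}{\vdash(s'/x)\phi_1}
\qquad
\infer[\rn{AX}{R}]{\vdash AX_x(\phi_1)(s)}
  {\vdash(s_1/x)\phi_1 & \ldots & \vdash(s_n/x)\phi_1}
\]
For $\theta=AF_x(\phi_1)$:
\[
\infer[\rn{AF}{R_1}]{\vdash\theta(s)}{\vdash(s/x)\phi_1}
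\qquad
\infer[\rn{AF}{R_2}]{\vdash\theta(s)}
  {\vdash\theta(s_1) & \ldots & \vdash\theta(s_n)}
\]
For $\theta=EU_{x,y}(\phi_1,\phi_2)$:
\[
\infer[\rn{EU}{R_1}]{\vdash\theta(s)}{\vdash(s/y)\phi_2}
\qquad
\infer[\rn{EU}{R_2}]{\vdash\theta(s)}{\vdash(s/x)\phi_1 & \vdash\theta(s')}
\]
For $\theta=EG_x(\phi_1)$:
\[
\infer[\rn{EG}{R}]{\Gamma\vdash\theta(s)}
  {\vdash(s/x)\phi_1 & \Gamma,\theta(s)\vdash\theta(s')}
\qquad
\infer[\rn{EG}{merge},\ \theta(s)\in\Gamma]{\Gamma\vdash\theta(s)}{}
\]
For $\theta=AR_{x,y}(\phi_1,\phi_2)$:
\[
\infer[\rn{AR}{R_1}]{\Gamma\vdash\theta(s)}
  {\vdash(s/y)\phi_2 & \Gamma,\theta(s)\vdash\theta(s_1) & \ldots &
   \Gamma,\theta(s)\vdash\theta(s_n)}
\]
\[
\infer[\rn{AR}{R_2}]{\Gamma\vdash\theta(s)}
  {\vdash(s/x)\phi_1 & \vdash(s/y)\phi_2}
\qquad
\infer[\rn{AR}{merge},\ \theta(s)\in\Gamma]{\Gamma\vdash\theta(s)}{}
\]
}}
\caption{The rules of $\SCTL(\M)$. Here $\bar s$ is a tuple of states, $s'$
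is any element of $\Next(s)$, and $s_1,\dots,s_n$ lists $\Next(s)$ without
repetition.}\label{fig:rules}
\end{figure}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every finite Kripke model $\M$ and every closed formula $\phi$, the
sequent $\vdash\phi$ is provable in $\SCTL(\M)$ if and only if
$\M\models\phi$.
\end{theorem}

This is Theorem~1 of \cite{JLDJ16}.

\section{Proof of soundness and completeness}\label{sec:proof}

\begin{definition}[Witness]
Fix a relation $\step$ between states and sets of states. A node of a tree
is \emph{justified} if $t\step N$, where $t$ is its label and $N$ is the
set of labels of its children (so $N=\emptyset$ for a leaf). A tree whose
root has label $s$ is
\begin{itemize}
\item a \emph{witness} for $s$ if every node is justified;
\item a \emph{cyclic witness} for $s$ if it is finite and every node is
justified or is a leaf with the same label as one of its proper ancestors.
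\end{itemize}
\end{definition}

\begin{proposition}[From either witness to both]\label{prop:both}
A state $s$ of the finite set $S$ has a witness if and only if it has a
cyclic witness.
\end{proposition}

\begin{proof}
Take a tree of either kind, and let $X$ be its set of labels. Every
$t\in X$ labels a justified node: an unjustified node shares its label with
a proper ancestor, which is not a leaf and so is justified. We can
therefore choose, for each $t\in X$, a set $N(t)\subseteq X$ with
$t\step N(t)$.

Consider the sequences $t_0\dots t_k$ with $t_0=s$ and $t_{i+1}\in N(t_i)$
for all $i<k$. Ordered by prefix and labeled by their last elements, they
form a witness for $s$.

Those in which $t_0,\dots,t_{k-1}$ are distinct form a subtree, which is
finite because $k\le|S|$. In this subtree, a node $t_0\dots t_k$ with
$t_k\notin\{t_0,\dots,t_{k-1}\}$ keeps all its children and stays
justified. Any other node is a leaf with the label of a proper ancestor.
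So the subtree is a cyclic witness for $s$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We argue by induction on the size of $\phi$, that is, its number of binary
connectives and modalities. Substitution preserves size. Call a premise of
a rule a \emph{side premise} if its formula is smaller than that of the
conclusion. Side premises are closed and have empty contexts. Hence, in
every rule whose conclusion has the size of $\phi$, the induction
hypothesis says that
\begin{equation}\tag{$*$}
\mbox{a side premise is provable if and only if its formula is valid.}
\end{equation}

Suppose that $\phi$ does not start with $AF$, $EU$, $EG$ or $AR$. Then the
rules for $\phi$ have side premises only, and by $(*)$ they restate the
clause for $\phi$ in Figure~\ref{fig:validity}. This includes $\bot$, which
has no rule.

Otherwise write $\phi=\theta(s)$ as in Figure~\ref{fig:rules}. The formula
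$\theta(t)$ differs from $\phi$ in the last argument only: constants inside
$\phi_1$ and $\phi_2$ stay fixed. Let
$A=\{t\in S : {}\models(t/x)\phi_1\}$ and, for $EU$ and $AR$, let
$B=\{t\in S : {}\models(t/y)\phi_2\}$. Define $t\step N$ to hold in exactly
the following cases.
\begin{center}
\renewcommand\arraystretch{1.2}
\setlength\tabcolsep{6pt}
\begin{tabular}{|c|c|c|c|}
\hline
 & $N=\emptyset$ & $N=\{u\}$ with $t\lra u$ & $N=\Next(t)$\\ \hline
$AF$ & if $t\in A$ & & always\\
$EU$ & if $t\in B$ & if $t\in A$ & \\
$EG$ & & if $t\in A$ & \\
$AR$ & if $t\in A\cap B$ & & if $t\in B$\\ \hline
\end{tabular}
\end{center}
The seven entries are the seven rules for these modalities other than
merge. By $(*)$, $t\step N$ means that one of these rules derives
$\theta(t)$ from provable side premises and the premises $\theta(u)$,
$u\in N$.

\smallskip\noindent\emph{Validity.}
Recall that $\Next(t)$ is never empty. So a witness for $AF$ is a path-tree
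with its leaves in $A$. A finite witness for $EU$ is a finite path with its
last element in $B$ and the earlier ones in $A$. A witness for $EG$ is an
infinite path in $A$. A witness for $AR$ is a path-tree with its nodes in
$B$ and its leaves in $A$. Thus Figure~\ref{fig:validity} says that $\phi$
is valid if and only if $s$ has
\begin{center}
a finite witness ($AF$, $EU$), \quad a witness ($EG$, $AR$).
\end{center}

\noindent\emph{Provability.}
In a proof of $\vdash\theta(s)$, delete the side premises with their
subproofs, and replace each remaining sequent $\Gamma\vdash\theta(t)$ by
$t$. The result is a finite tree in which every node that does not come
from a merge is justified. This tree determines the contexts. For $AF$ and
$EU$ they are empty and there is no merge rule. For $EG$ and $AR$, the
context of a node is the set of all $\theta(u)$ such that $u$ labels a
proper ancestor, so merge is allowed exactly when the node repeats such a
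label. The tree is therefore a finite witness in the first case and a
cyclic witness in the second. Conversely, given such a tree, restore these
contexts. Apply at each justified node the rule given by the table, proving
its side premises by $(*)$, and apply merge at the other nodes. This is a
proof of $\vdash\theta(s)$. Thus $\vdash\phi$ is provable if and only if
$s$ has
\begin{center}
a finite witness ($AF$, $EU$), \quad a cyclic witness ($EG$, $AR$).
\end{center}

The two conditions are identical for $AF$ and $EU$, and equivalent for $EG$
and $AR$ by Proposition~\ref{prop:both}.\qed
\end{proof}

\begin{example}
Let $S=\{a,b\}$, with $a\lra b$, $b\lra a$ and $b\lra b$. Let
$Q=\{\langle a,a\rangle,\langle a,b\rangle\}$ and $\theta=EG_x(Q(a,x))$.
The non-periodic path $ab\,abb\,abbb\dots$ is a witness for $a$. The first
occurrences of the two states give $N(a)=\{b\}$ and $N(b)=\{a\}$. The
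construction returns the witness $abab\dots$ and the cyclic witness $aba$,
which stands for the proof
{\small
\[
\infer[\rn{EG}{R}]{\vdash\theta(a)}
 {\infer{\vdash Q(a,a)}{} &
  \infer[\rn{EG}{R}]{\theta(a)\vdash\theta(b)}
   {\infer{\vdash Q(a,b)}{} &
    \infer[\rn{EG}{merge}]{\theta(a),\theta(b)\vdash\theta(a)}{}}}
\]}%
Starting from this proof instead of the path gives the same $N$, and hence
the same two trees.
\end{example}

\section{Relations with other proof techniques}\label{sec:related}

\subsubsection{Conversions between finite and infinite structures.}
Appendix~C of \cite{JLDJ16} proves soundness by induction on proofs and
completeness by induction on formulae. It defines eight translations, one
for each direction and each of $AF$, $EU$, $EG$ and $AR$, and it rests on
four conversion propositions. Reading a proof as a tree of states,
regrowing a tree from its labels, and cutting at a repetition all occur
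there, and we owe them to that proof.

Three changes account for the simplification. First, regrowing needs only
that every label is justified somewhere, which holds for both kinds of
tree, so the two directions become one. Second, a path is a tree whose sets
$N$ are singletons, so $EG$ and $AR$ become one case. Third, we cut every
branch at its first repetition, where \cite{JLDJ16} cuts the infinite
branches at some repetition, so the bound $k\le|S|$ replaces K\"onig's
lemma. One induction, one translation and one proposition remain.

\subsubsection{Tagged fixed points.}
Following the tableaux of Stirling and Walker \cite{SW91}, Winskel
\cite{Winskel91} records visited states inside fixed-point formulae.
Correctness then comes from the reduction lemma: for a monotone $F$, we
have $s\in\nu Y.F(Y)$ if and only if $s\in F(\nu Y.\,\{s\}\cup F(Y))$.
Schuppe and Gurov \cite{SG23} apply this method to a calculus close to
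\SCTL{}, for \CTL{} without until and release. They define validity for
tagged sequents, quote the reduction lemma, and then prove that the rules
are sound, that they are reversible, and that backward application
terminates. To derive Theorem~\ref{thm:main} from scratch in this way, one
must also prove the reduction lemma and match the fixed-point semantics
with Figure~\ref{fig:validity}. The proof above avoids this apparatus,
because it treats a context as a list of ancestors and never interprets it.

\subsubsection{Regular coinduction and games.}
Dagnino \cite{Dagnino21} proves, for every finitary inference system, that
a judgement has a regular proof tree exactly when it has a finite
derivation with circular hypotheses. His development first identifies
regular provability with a rational fixed point of the inference operator.
Proposition~\ref{prop:both} is in essence the case of a finite universe,
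and its set $X$ is a finite post-fixed point in his terminology. The
proposition can also be read as the equivalence between a safety game and
the same game stopped at the first cycle, with $N$ as a positional
strategy. That idea goes back to Ehrenfeucht and Mycielski \cite{EM79}; see
also \cite{AR17}. We therefore claim no novelty for the statement of the
proposition. Its direct proof makes these theories unnecessary for
Theorem~\ref{thm:main}.

\section{Conclusion and future work}

Once the theorem is known for smaller formulae, the rules of \SCTL{}
transcribe the semantics of \CTLP{}, except that proofs of $EG$ and $AR$
are finite and may stop at a repeated state. Over a finite model, one
choice of justification per state removes this difference in both
directions at once.

We have not treated the proof search algorithm of \cite{JLDJ16}, nor its
fairness constraints, which are not part of the calculus. A calculus with
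fairness would need more than the present construction, since a fair path
may have to leave the same state in different ways on different visits.

\end{document}
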